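# Robust Constrained Average Cost MDPs Need Order 1/ε Critic Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many critic calls an actor needs to solve a Robust Constrained Average-Cost Markov Decision Process (RCMDP). Under a performance-gap assumption, the algorithm of Satheesh et al. (2025) makes $\tilde O(\epsilon^{-4})$ calls. Robustness alone, or one constraint alone, can be handled with polylogarithmically many calls. We prove that their combination cannot. For total variation and Wasserstein uncertainty sets, every randomized actor needs $\Omega(1/\epsilon)$ calls. This holds with an exact critic, one constraint, two actions, mixing time one, and equality in the performance-gap assumption. We give an implicit actor that matches the bound up to logarithms. It returns a single policy for one constraint, and a policy that is correct in expectation for any number of constraints. Contamination sets behave differently: with one constraint, $O(\log^2(1/\epsilon))$ calls suffice.

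## 1 Introduction

A policy trained in a simulator is often deployed under different dynamics, where it must still respect safety or resource limits. RCMDPs model both requirements. The agent minimizes a worst-case cost over a set of transition kernels, subject to bounds on other worst-case costs. The average-cost criterion suits systems that run indefinitely.

Policy optimization methods for RCMDPs alternate between two procedures. A critic evaluates the current policy against the worst kernel for each cost, and an actor updates the policy. Each evaluation solves a robust Bellman equation, so the number of critic calls largely determines the cost of the method.

Satheesh et al. (2025) gave the first such method for average costs. It uses $\tilde O(\epsilon^{-4})$ calls, or $\tilde O(\epsilon^{-2})$ under a slackness assumption, and $\tilde O(\epsilon^{-2})$ samples per call. Without constraints, the same critic is called only logarithmically often (Xu et al., 2025). Satheesh et al. ask whether better algorithms or lower bounds can close the resulting gap. The gap lies entirely in the number of critic calls, which is the quantity we study.

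**Challenges and Contributions.** Two things make a lower bound difficult. First, their performance-gap assumption forces the critic to point toward the solution from every policy, which excludes examples built on bad local minima. Second, an exact critic returns real numbers at every state, so arbitrarily weak dependence on a hidden parameter can reveal it. We use the kink of the total variation (TV) support function to keep hidden information exactly invisible until the actor has solved the preceding part of the instance.

- We prove an $\Omega(1/\epsilon)$ lower bound for TV and Wasserstein sets. It applies to every actor, whether primal-only or primal-dual.
- We give a matching $\tilde O(1/\epsilon)$ upper bound. With the same critic, the sample complexity falls from $\tilde O(\epsilon^{-6})$ to $\tilde O(\epsilon^{-3})$.
- For one constraint, we show that polylogarithmically many calls suffice under contamination, and also under slackness with a reset condition.

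## 2 Related Work

### 2.1 Constrained MDPs

For non-robust discounted problems, Liu et al. (2021) obtain $\tilde O(1/\epsilon)$ iterations. Ying et al. (2022) bisect on the multiplier of a single constraint and need $O(\log^2(1/\epsilon))$ iterations. Gladin et al. (2023) obtain linear convergence for several constraints by cutting planes. These methods rely on the Lagrangian being an ordinary MDP.

| Result | Setting | Critic calls |
|---|---|---|
| Ying et al. (2022) | Non-robust, one constraint, discounted | $O(\log^2(1/\epsilon))$ |
| Xu et al. (2025) | Robust, unconstrained, average | $O(\log(1/\epsilon))$ |
| Ganguly et al. (2025) | Robust, constrained, discounted | $O(\epsilon^{-4})$; $O(\epsilon^{-2})$ with slackness |
| Satheesh et al. (2025) | Robust, constrained, average | $\tilde O(\epsilon^{-4})$; $\tilde O(\epsilon^{-2})$ with slackness |
| Theorem 1 | TV or Wasserstein, one constraint | $\Omega(1/\epsilon)$ |
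| Theorem 2 | One constraint, or any number in expectation | $\tilde O(1/\epsilon)$ |
| Theorem 3(a) | Contamination, one constraint | $O(\log^2(1/\epsilon))$ |
| Theorem 3(b) | Slackness and resets, one constraint | $O(\log(1/\epsilon))$ |

*Table 1: Dependence on $\epsilon$, under each result's own assumptions.*

### 2.2 Robust RL

Wang et al. (2023) study the robust average-reward Bellman equation. Sun et al. (2024) analyze mirror descent with an exact critic, and Xu et al. (2025) allow a sampled critic. Yang et al. (2026) give minimax sample bounds. None of these works has constraints.

### 2.3 Robust Constrained MDPs

Strong duality can fail for RCMDPs (Wang et al., 2022; Ma et al., 2025). Ganguly et al. (2025) introduced the surrogate objective used below, and asked whether $O(1/\epsilon)$ iterations are attainable in their discounted setting. Kitamura et al. (2026) prove that general rectangular RCMDPs are NP-hard. Our lower bound is unconditional and concerns a class that is tractable. Ganguly and Ghosh (2025) obtain $\tilde O(\epsilon^{-2})$ samples for finite horizons, using budget-augmented policies and a different benchmark.

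Several of our tools are borrowed. Revealing hidden random directions one at a time is a standard lower-bound method (Nemirovski, 1994; Carmon et al., 2020). Computing an implicit mirror step by contraction comes from Nemirovski (2004) and Piliouras et al. (2022). Ding et al. (2024) obtain fast rates without constraints under a condition resembling Assumption 3. The bisection follows Ying et al. (2022).

## 3 Formulation

### 3.1 Robust Average Cost MDPs

Let $\mathcal S$ and $\mathcal A$ be finite, and let $P^\circ$ be the nominal kernel. The uncertainty set $\mathcal P=\otimes_{s,a}\mathcal P_s^a$ has compact convex factors, with support functions $\sigma_{s,a}(V)=\max_{p\in\mathcal P_s^a}pV$. The standard choices of $\mathcal P_s^a$ are the contamination set $(1-R)P^\circ_{s,a}+R\Delta(\mathcal S)$, the TV ball $\{p:\frac12\|p-P^\circ_{s,a}\|_1\le R\}$, and the $l$-Wasserstein ball. For the discrete metric, the Wasserstein ball of radius $R^{1/l}$ equals the TV ball of radius $R$.

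Let $\Pi$ be the set of stationary randomized policies, with $\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Write $P^\pi$ for the chain induced by $P$ and $\pi$.

**Assumption 1 (Ergodicity).** Every $P^\pi$ with $P\in\mathcal P$ and $\pi\in\Pi$ is irreducible and aperiodic.

Let $d_P^\pi$ be its stationary distribution. Let $t_{\rm mix}$ be the least $t\ge1$ such that, for all $P$ and $\pi$, any two rows of $(P^\pi)^t$ are within TV distance $1/2$. This is finite by compactness. Put $\tau=2t_{\rm mix}$.

For a cost $c_i:\mathcal S\times\mathcal A\to[0,1]$, let $g^{\pi,i}$ be the largest long-run average cost of $\pi$ over $P\in\mathcal P$. The robust Bellman equation is

$$Q^{\pi,i}(s,a)=c_i(s,a)-g^{\pi,i}+\sigma_{s,a}(V^{\pi,i}),\qquad V^{\pi,i}(s)=\sum_a\pi(a|s)Q^{\pi,i}(s,a),\tag{1}$$

normalized by $V^{\pi,i}(s_0)=0$ at a fixed state $s_0$. We write $\langle Q,\pi-\pi'\rangle_d=\sum_{s,a}d(s)Q(s,a)(\pi(a|s)-\pi'(a|s))$.

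**Lemma 1.** *Equation (1) has a unique solution. For all $i,\pi,\pi'$,*

$$\|Q^{\pi,i}\|_\infty\le2\tau,\qquad |g^{\pi,i}-g^{\pi',i}|\le\tau\|\pi-\pi'\|,\qquad \|Q^{\pi,i}-Q^{\pi',i}\|_\infty\le3\tau^2\|\pi-\pi'\|.$$

*Moreover, for some $P\in\mathcal P$,*

$$g^{\pi,i}-g^{\pi',i}=\langle Q^{\pi',i},\pi-\pi'\rangle_{d_P^\pi}.\tag{2}$$

### 3.2 Robust Constrained Average Cost MDPs

Given thresholds $b_1,\dots,b_I\in[0,1]$, the problem is

$$g^*=\min_{\pi\in\Pi}\{g^{\pi,0}: g^{\pi,i}\le b_i\text{ for }i=1,\dots,I\}.$$

We assume that it is feasible, and take $\epsilon\in(0,1)$. A policy is an *$\epsilon$-solution* if $g^{\pi,0}\le g^*+\epsilon$ and $g^{\pi,i}\le b_i+\epsilon$ for all $i\ge1$. A random policy is an *$\epsilon$-solution in expectation* if the means $\mathbb E g^{\pi,i}$ satisfy these inequalities.

**Assumption 2 (Slackness).** For some $\zeta>0$, an optimal policy $\pi^*$ has $g^{\pi^*,i}\le b_i-\zeta$ for all $i\ge1$.

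When slackness is not assumed, set $\zeta=0$ and let $\pi^*$ be any optimal policy. As in Satheesh et al. (2025), let $\hat\pi^*$ minimize

$$F^\pi=\max\Big\{g^{\pi,0}/\lambda,\ \max_{i\ge1}(g^{\pi,i}-b_i+\zeta)\Big\},\qquad\lambda=4/\max\{\epsilon,\zeta\}.$$

Since $F^{\hat\pi^*}\le F^{\pi^*}=g^*/\lambda\le1/\lambda$, we have

$$g^{\hat\pi^*,0}\le g^*,\qquad g^{\hat\pi^*,i}\le b_i+\epsilon/4\quad(i\ge1).\tag{3}$$

**Assumption 3 (Performance gap).** Let $d=d_{P^\circ}^{\hat\pi^*}$. There is $C\ge1$ such that, for all $\pi\in\Pi$ and $0\le i\le I$,

$$g^{\pi,i}-g^{\hat\pi^*,i}\le C\langle Q^{\pi,i},\pi-\hat\pi^*\rangle_d.$$

This is the form used in the convergence proof of Satheesh et al. Their statement of the assumption has $d_{P^\circ}^\pi$ in place of $d$. Our hard instances satisfy both forms, and our upper bounds use the form above.

**Critic calls.** A *$\delta$-accurate critic* takes a policy $\pi$ and returns $g^{\pi,i}$ and $Q^{\pi,i}$ for all $0\le i\le I$, with every entry correct to within $\delta$. An *actor* is any randomized algorithm that knows the costs, thresholds and problem constants, and learns about $P^\circ$ only through critic calls. Its memory and computation are unrestricted.

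## 4 Proposed Construction and Algorithm

### 4.1 The Hard Instances

Fix a TV radius $R\in(0,1/32)$ and $\epsilon\le10^{-7}R$. Set

$$u=\frac1{32},\qquad y_1=\frac{Ru}{20},\qquad L=\Big\lfloor\frac R{10^6\epsilon}\Big\rfloor\ge10.$$

Let $m$ be the least power of two exceeding $64L^2$. For $p,q\in\mathbb R^m$, write $\langle p,q\rangle_m=\frac1m\sum_kp_kq_k$ and $\bar q=\frac1m\sum_kq_k$. Let $\mathcal H\subset\{\pm1\}^m$ consist of the $m-1$ nonconstant rows of the Sylvester–Hadamard matrix. They have mean zero and are orthonormal for $\langle\cdot,\cdot\rangle_m$.

An instance is indexed by $h=(h_1,\dots,h_L)\in\mathcal H^L$. The pattern $h_1$ is fixed and public, and the others are hidden. The actions are $\pm1$.

**States.** There are *decision states* $(j,k)$ for $1\le j\le L$ and $1\le k\le m$. Those with first coordinate $j$ form *block $j$*. At $(j,k)$, the action $-h_{j,k}$ is called *wrong*.

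The remaining states are *passive*, meaning that both actions have the same effect. They are a state $\top$ and the nodes of a binary tree with root $\bot$. The tree has between $3mL$ and $6mL$ leaves, all at the same depth, and every internal node has two children. For each $j$ we name $3m$ distinct leaves:

$$W_j,\qquad U_{j,p}\ \ (p\in\{0\}\cup\mathcal H\cup-\mathcal H),\qquad E_{j,k}\ \ (1\le k\le m).$$

Each passive state $z$ carries a distribution $\nu_z$ on decision states:

- $\nu_{W_j}$ is uniform on block $j$.
- $\nu_{U_{j,p}}$ gives mass $(1+p_k)/m$ to $(j,k)$.
- $\nu_{E_{j,k}}$ is the point mass at $(j,k)$.
- Every other $\nu_z$ is uniform on all decision states.

**Nominal transitions.** A passive state $z$ sends mass $u$ according to $\nu_z$, mass $u$ to $\bot$, and mass $u$ to each child it has. The rest goes to $\top$.

Under action $a$, the state $(j,k)$ sends mass $u$ to each of $W_{j-1}$, $U_{j-1,p}$ and $U_{j-1,-p}$, and the rest to $\top$. Here $p=h_{j-1}$ if $j\ge2$ and $a$ is wrong. Otherwise $p=0$, so $U_{j-1,0}$ receives $2u$. Block $0$ means block $L$.

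**Costs.** The costs do not depend on the hidden patterns.

| State | $c_0$ | $c_1$ |
|---|---|---|
| $\top$ | $1$ | $1$ |
| $\bot$ | $0$ | $0$ |
| $W_j$ | $\frac12-\frac u8$ | $\frac14$ |
| Other tree nodes | $\frac12$ | $\frac12$ |
| $(j,k)$, action $a$ | $\frac12+\frac a4+y_1\mathbf 1\{j=1,\ a\text{ wrong}\}$ | $\frac12-\frac a4$ |

For a policy $\pi$, let $x_{j,k}\in[-1,1]$ be its mean action at $(j,k)$. Its probability of the wrong action is $e_{j,k}=(1-h_{j,k}x_{j,k})/2$. Define

$$y_{j+1}=Ru\Big[\big|\tfrac14\langle h_j,x_j\rangle_m+y_j\langle h_j,e_j\rangle_m\big|-\tfrac18\Big]_+,\qquad1\le j<L.\tag{4}$$

The next lemma shows that $y_j$ is the penalty for a wrong action in block $j$.

**Lemma 2.** *Every instance satisfies Assumption 1 with $t_{\rm mix}=1$. There is a Markov kernel $K$ on $\mathcal S$, independent of $h$, $\pi$ and the action, with the following property. The exact critic returns the ordinary average costs and action values of $\pi$ under $K$, for the costs $\tilde c_0$ and $c_1$. Here $\tilde c_0$ is $c_0$ with $y_j$ added to the wrong actions of each block $j\ge2$. Furthermore,*

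$$g^{\pi,0}=\alpha_0+\frac1{33L}\sum_j\Big(\frac{\bar x_j}4+y_j\bar e_j\Big),\qquad g^{\pi,1}=\alpha_1-\frac1{33L}\sum_j\frac{\bar x_j}4,\tag{5}$$

*where $\alpha_0,\alpha_1$ do not depend on $h$ or $\pi$. For every $\pi$, each decision state has mass $1/(33Lm)$ under $d_{P^\circ}^\pi$.*

Set $b_1=\alpha_1-\alpha_0\epsilon/4$. Let $\pi^h$ play $h_{j,k}$ at $(j,k)$, and put

$$\Gamma(\pi)=g^{\pi,0}+g^{\pi,1}-\alpha_0-\alpha_1=\frac1{33L}\sum_jy_j\bar e_j\ge0.$$

**Lemma 3.** *With $\zeta=0$, the following hold.*

1. *If $|\langle h_j,x_j\rangle_m|\le1/4$ and $j<L$, then $y_{j+1}=0$.*
2. *If $\langle h_L,x_L\rangle_m<3/4$, then $\Gamma(\pi)>5\epsilon$.*
3. *The minimizer $\hat\pi^*$ equals $\pi^h$ on decision states. Both forms of Assumption 3 hold with equality and $C=1$.*
4. *We have $g^*\le\alpha_0+\epsilon/2$, and some policy has $g^{\pi,1}\le b_1-1/200$.*

The actor is thus forced along a chain. Playing block $j$ correctly activates the penalty in block $j+1$. Until the actor correlates with $h_j$, that penalty is exactly zero.

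### 4.2 The Implicit Actor

Let $\eta=1/(8\tau^2)$ and $N=\lceil\log_2(1/(\eta\delta))\rceil$. For a policy $\rho$ with positive entries and an array $G$, define the policy

$$M_\rho(G)(a|s)\propto\rho(a|s)e^{-\eta G(s,a)}.$$

Suppose $G(\pi)$ depends on the policy and is available through estimates $\hat G(\pi)$ with entrywise error at most $\delta$. An *implicit step* from $\rho$ sets $\pi^0=\rho$ and $\pi^{k+1}=M_\rho(\hat G(\pi^k))$. It returns $(\pi,\rho^+)=(\pi^N,\pi^{N+1})$.

**Lemma 4.** *Suppose $\|G(\pi)\|_\infty\le4\tau^2$ and $\|G(\pi)-G(\pi')\|_\infty\le4\tau^2\|\pi-\pi'\|$ for all $\pi,\pi'$. Then $M_\rho\circ G$ is a $\frac12$-contraction, and the returned $\pi$ is within $4\eta\delta$ of its fixed point. For every state $s$ and $q\in\Delta(\mathcal A)$,*

$$\langle G(\pi)(s,\cdot),\pi(\cdot|s)-q\rangle\le\frac{\mathrm{KL}(q\|\rho(\cdot|s))-\mathrm{KL}(q\|\rho^+(\cdot|s))}\eta+6\delta.\tag{6}$$

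*The same holds with $\Pi$ replaced by any finite product of simplices.*

For one constraint, put $Q_w^\pi=(1-w)Q^{\pi,0}+wQ^{\pi,1}$ for $w\in[0,1]$. Call $(\pi,w)$ *balanced* if

$$w>0\ \Rightarrow\ g^{\pi,1}\ge b_1+\epsilon/2,\qquad w<1\ \Rightarrow\ g^{\pi,1}\le b_1+\epsilon.$$

**Lemma 5.** *Under Assumption 3, if $(\pi,w)$ is balanced and $\langle Q_w^\pi,\pi-\hat\pi^*\rangle_d<\epsilon/(4C)$, then $w<1$ and $g^{\pi,0}<g^*+\epsilon/4$. In particular, $\pi$ is an $\epsilon$-solution.*

The algorithm chooses $w$ so that the policy produced by the step is balanced. This allows a step size independent of $\epsilon$.

**Algorithm 1 (Implicit actor, one constraint).** Let $\rho_1$ be uniform and $\beta=b_1+3\epsilon/4$. For $t=1,\dots,T$:

1. For each weight $w$ tried below, take an implicit step from $\rho_t$ with $G(\pi)=Q_w^\pi$. Store its result $(\pi[w],\rho[w])$ and the critic's estimate $\hat g(w)$ of $g^{\pi[w],1}$.
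2. If $\hat g(0)\le\beta$, set $w_t=0$. Otherwise, if $\hat g(1)>\beta$, set $w_t=1$.
3. In the remaining case, bisect $[0,1]$, keeping $\hat g(w_-)>\beta\ge\hat g(w_+)$, until $w_+-w_-\le\delta$. Set $w_t=w_+$.
4. Set $(\pi_t,\rho_{t+1})=(\pi[w_t],\rho[w_t])$.

Among rounds with $w_t<1$, return the $\pi_t$ with the smallest estimated objective.

Appendix A proves Lemmas 1–5.

## 5 Theoretical Analysis

Our main result is the lower bound.

**Theorem 1.** *Let $0<R<1/32$ and $\epsilon\le10^{-7}R$. The instances of Section 4.1 have TV radius $R$, one constraint, two actions, $O((R/\epsilon)^3)$ states and $t_{\rm mix}=1$. They satisfy Assumptions 1 and 3 with $C=1$. For every actor making at most $R/(2\cdot10^6\epsilon)$ calls to an exact critic, there is an instance on which its output is an $\epsilon$-solution with probability at most $1/8$ and is not an $\epsilon$-solution in expectation. The same holds for Wasserstein balls under the discrete metric.*

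The difficulty does not come from a duality gap. Since $\Gamma\ge0$, the dual value at multiplier $1$ is at least $\alpha_0\ge g^*-\epsilon/2$. The actor therefore knows a nearly optimal multiplier in advance, and Slater's condition holds with a constant margin. What takes many calls is minimizing the Lagrangian.

For a fixed radius, the bound is tight up to logarithms.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold. Let $n=\max\{|\mathcal A|,I+1\}$, $\delta=\epsilon/(96C)$ and $T=\lceil128C\tau^2\epsilon^{-1}\log n\rceil$. Using*

$$O\Big(\frac{C\tau^2\log n}{\epsilon}\log^2\frac{C\tau}\epsilon\Big)$$

*calls to a $\delta$-accurate critic:*

*(a) if $I=1$, Algorithm 1 returns an $\epsilon$-solution;*

*(b) for any $I\ge1$, a variant returns an $\epsilon$-solution in expectation.*

We next identify two cases in which the lower bound disappears. Say that $\mathcal P$ *resets at rate* $\kappa\in(0,1)$ if

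$$\mathcal P_s^a=(1-\kappa)\tilde{\mathcal P}_s^a+\kappa\mathcal N$$

for compact convex sets of distributions, with $\mathcal N$ independent of $(s,a)$. Contamination sets reset at rate $R$. The hard instances reset at rate $1/2$, with $\mathcal N$ containing only the point mass at $\top$.

**Theorem 3.** *Suppose $I=1$ and Assumption 1 holds.*

*(a) For contamination sets satisfying Assumption 3, an $\epsilon$-solution can be found with $O(R^{-1}\log^2(1/\delta))$ calls of accuracy $\delta=R^3\epsilon/(24C)$.*

*(b) If Assumption 2 holds and $\mathcal P$ resets at rate $\kappa$, an exactly feasible $\epsilon$-solution can be found with $O(\kappa^{-1}\log(1/\delta))$ calls of accuracy $\delta=\kappa^2\min\{\epsilon,\zeta\}/16$. Assumption 3 is not needed.*

Part (b) does not extend to two constraints, where $\Omega(R/(\epsilon+\zeta))$ calls are necessary even with slackness (Appendix B.1).

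Under its ergodicity and radius conditions, the critic of Xu et al. (2025) has expected sup-norm error at most $\delta$ after $\tilde O(\delta^{-2})$ samples. Entrywise medians of logarithmically many independent runs make all calls $4\delta$-accurate with high probability. Whenever that critic applies, Theorem 2 uses $\tilde O(\epsilon^{-3})$ samples and Theorem 3 uses $\tilde O(\epsilon^{-2})$, with the other parameters fixed.

The proofs, given in Appendix B, rest on three observations:

- In the hard instances, each call reveals at most one new pattern with high probability, while a solution must correlate with the last one.
- Inequality (6) telescopes separately at each state, so the actor does not need to know $d$.
- For contamination sets, $Q_w^\pi$ is the action value of an ordinary discounted MDP up to a constant, so policy iteration applies.

## 6 Conclusion

Under the performance-gap assumption, RCMDPs with one constraint and TV or Wasserstein uncertainty require $\tilde\Theta(1/\epsilon)$ critic calls in the worst case. The iteration exponent of Satheesh et al. (2025) can therefore be lowered from four to one, and no further. For contamination sets with one constraint, the gap to unconstrained problems closes up to logarithms.

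The lower bound counts critic calls rather than samples. Its instances grow with $1/\epsilon$, so it limits guarantees that, like theirs, are independent of or polylogarithmic in the number of states. With several constraints, our matching upper bound holds in expectation. Whether a single stationary policy can be found at the same rate remains open.

## Appendix A. Missing Proofs for Sections 3 and 4

Throughout, $\|v\|_{\rm sp}=\max v-\min v$.

### A.1 Proof of Lemma 1

Drop the index $i$. Take a worst-case kernel for $\pi$ and solve its Poisson equation for $V$. Every row used by $\pi$ attains $\sigma_{s,a}(V)$. Otherwise, replacing that row would increase the average cost, since all stationary distributions have full support. Thus (1) has a solution.

For any $v$, $P$ and $\pi$, with $t=t_{\rm mix}$,

$$\|v\|_{\rm sp}\le\|v-(P^\pi)^tv\|_{\rm sp}+\tfrac12\|v\|_{\rm sp}\le t\|v-P^\pi v\|_{\rm sp}+\tfrac12\|v\|_{\rm sp}.$$

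Hence

$$\|v\|_{\rm sp}\le\tau\|v-P^\pi v\|_{\rm sp}.\tag{7}$$

Applying this to (1) gives $\|V\|_\infty\le\|V\|_{\rm sp}\le\tau$. Both $\|Q\|_\infty$ and $\|Q\|_{\rm sp}$ are therefore at most $1+\tau\le2\tau$.

Let $(g,V,Q)$ and $(g',V',Q')$ be any solutions for $\pi$ and $\pi'$, and put $D=V-V'$. If $p,p'$ attain $\sigma_{s,a}(V)$ and $\sigma_{s,a}(V')$, then

$$p'D\le\sigma_{s,a}(V)-\sigma_{s,a}(V')\le pD.$$

By convexity and rectangularity, there is $P\in\mathcal P$ for which the middle term equals $P_{s,a}D$ for all $(s,a)$. Consequently,

$$Q-Q'=PD-(g-g'),\qquad D-P^\pi D=\xi-(g-g'),$$

where $\xi(s)=\langle Q'(s,\cdot),\pi(\cdot|s)-\pi'(\cdot|s)\rangle$. We have $\|\xi\|_\infty\le\frac12\|Q'\|_{\rm sp}\|\pi-\pi'\|\le\tau\|\pi-\pi'\|$.

Averaging the second identity under $d_P^\pi$ gives (2) and the bound on $|g-g'|$. By (7) and $D(s_0)=0$, we have $\|D\|_\infty\le2\tau^2\|\pi-\pi'\|$. The first identity then bounds $Q-Q'$. Taking $\pi=\pi'$ proves uniqueness. ∎

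### A.2 Proof of Lemma 2

**Ergodicity.** Every transition of nominal mass at least $u>R$ keeps positive mass in each $P\in\mathcal P$. Thus every state leads to $\top$, which has a self-loop and leads to $\bot$. From $\bot$ the whole tree is reachable, and $E_{j,k}$ leads to $(j,k)$. This proves Assumption 1. Every row of every $P\in\mathcal P$ gives $\top$ mass at least $1-4u-R>27/32$, so $t_{\rm mix}=1$.

**Worst-case rows.** Fix $\pi$ and either cost, and let $V$ solve (1). Because of the common mass on $\top$, any two values $\sigma_{s,a}(V)$ differ by at most $\frac5{32}\|V\|_{\rm sp}$. Equation (1) then gives $\|V\|_{\rm sp}\le32/27$, so these differences are at most $5/27<1/5$. All costs outside $\{\top,\bot\}$ lie in $[1/4,4/5]$. Hence $V$ is largest at $\top$ and smallest at $\bot$.

A worst-case row therefore moves mass $R$ to $\top$ from a lowest-valued state in the nominal support. That state has enough mass. In a passive row it is $\bot$, and in a decision row every support point has mass at least $u$.

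Define $K$ from the nominal rows with $p=0$. In passive rows, move mass $R$ from $\bot$ to $\top$. In block $j$, move it from $W_{j-1}$ to $\top$. Then $\sigma_{z,a}(V)=(KV)(z)$ at every passive state.

Write $V_j$ for the restriction of $V$ to block $j$. Comparing (1) at two leaves gives

$$V(U_{j,p})-V(W_j)=\theta+u\langle p,V_j\rangle_m,$$

where $\theta=u/8$ for $c_0$ and $\theta=1/4$ for $c_1$. It follows that $V(U_{j,p})+V(U_{j,-p})=2V(U_{j,0})$ and

$$\min\{V(W_j),V(U_{j,p}),V(U_{j,-p})\}=V(W_j)-[u|\langle p,V_j\rangle_m|-\theta]_+.$$

A decision row that uses pattern $p$ thus has

$$\sigma_{(j,k),a}(V)=(KV)(j,k)+R[u|\langle p,V_{j-1}\rangle_m|-\theta]_+.$$

The last term vanishes if $p=0$. It always vanishes for $c_1$, because $u\|V\|_{\rm sp}<1/4$.

For $c_0$, we show by induction that the penalty on wrong actions in block $j$ is $y_j$. For $j=1$ this is part of the cost. If it holds for block $j$, then $V_j=x_j/4+y_je_j+\text{const}$, since $KV$ is constant on the block. As $\bar h_j=0$, the penalty in block $j+1$ is exactly (4). So (1) is the Poisson equation for $K$ with the stated costs.

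**Stationary masses.** Consider either $K$ or the nominal chain of any policy, in stationarity. Passive rows send exactly $u$ to decision states, and decision rows send nothing there. The total decision mass $\mu$ satisfies $\mu=u(1-\mu)$, so $\mu=1/33$.

Internal nodes other than $\bot$ are entered only from their parents. Hence every leaf receives the same inflow $\phi$ from its parent, and each $E_{j,k}$ has mass $\phi$. The leaves $U_{j,p}$ and $U_{j,-p}$ have equal mass, and the average of their two distributions is uniform on block $j$. The stationary distribution is therefore constant on each block.

Let $B_j$ be the mass of block $j$, with indices taken cyclically. The leaves $W_j$ and $U_{j,p}$, over all $p$, have total mass $2m\phi+3uB_{j+1}$. Thus $B_j=\omega+3u^2B_{j+1}$ for some $\omega$ independent of $j$. This cyclic system has a unique solution, which is constant. Each decision state therefore has mass $1/(33Lm)$.

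Averaging $\tilde c_0$ and $c_1$ under $\pi$ and the stationary distribution of $K$ gives (5). ∎

### A.3 Proof of Lemma 3

From (4), $y_{j+1}\le Ru(1/8+y_j)$. By induction, $y_j\le Ru/4<1/4096$ for all $j$.

**Part 1.** The absolute value in (4) is at most $1/16+1/4096<1/8$.

**Part 2.** We have $\langle h_j,x_j\rangle_m=1-2\bar e_j$. Therefore

$$\bar e_j\le\tfrac18\quad\Longrightarrow\quad y_{j+1}\ge Ru\big(\tfrac3{16}-\tfrac1{4096}-\tfrac18\big)\ge y_1.\tag{8}$$

The hypothesis says that $\bar e_L>1/8$. The first $j$ with $\bar e_j>1/8$ has $y_j\ge y_1$, so

$$\Gamma(\pi)>\frac{y_1}{264L}=\frac R{168960L}>5\epsilon.$$

**Part 3.** By (5), $g^{\pi^h,i}=\alpha_i$. If $\pi$ differs from $\pi^h$ at a decision state, the first $j$ with $\bar e_j>0$ has $y_j\ge y_1$ by (8). Then $\Gamma(\pi)>0$. Since

$$F^\pi=\frac{\alpha_0\epsilon}4+\max\Big\{\frac\epsilon4(g^{\pi,0}-\alpha_0),\ g^{\pi,1}-\alpha_1\Big\},$$

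it follows that $F^\pi>F^{\pi^h}$.

By Lemma 2, at $s=(j,k)$ the quantity $\langle Q^{\pi,i}(s,\cdot),\pi(\cdot|s)-\pi^h(\cdot|s)\rangle$ equals

$$\frac{x_{j,k}-h_{j,k}}4+y_je_{j,k}\quad(i=0),\qquad-\frac{x_{j,k}-h_{j,k}}4\quad(i=1).$$

It vanishes at passive states. Both $d_{P^\circ}^\pi$ and $d_{P^\circ}^{\pi^h}$ give each decision state weight $1/(33Lm)$. Using $\bar h_j=0$ and (5), either weighted sum equals $g^{\pi,i}-\alpha_i$.

**Part 4.** Take $x_{j,k}=(1-t)h_{j,k}+t$ with $t=33\epsilon$. Then $\bar x_j=t$ and $\bar e_j=t/2$. Equation (5) gives $g^{\pi,1}=\alpha_1-\epsilon/4\le b_1$ and $g^{\pi,0}\le\alpha_0+\epsilon/2$. Finally, always playing $+1$ gives $g^{\pi,1}=\alpha_1-1/132\le b_1-1/200$. ∎

### A.4 Proof of Lemma 4

Fix a state and move $G$ in direction $D$. The distribution $p=M_\rho(G)(\cdot|s)$ has derivative $-\eta p_a(D_a-\mathbb E_pD)$. Its $\ell_1$ norm is at most $\eta\sqrt{\mathrm{Var}_pD}\le\eta\|D\|_\infty$. Thus

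$$\|M_\rho(G)-M_\rho(G')\|\le\eta\|G-G'\|_\infty.\tag{9}$$

Since $4\tau^2\eta=1/2$, the map $M_\rho\circ G$ is a $\frac12$-contraction. Its fixed point $\bar\pi$ satisfies $\|\pi^{k+1}-\bar\pi\|\le\frac12\|\pi^k-\bar\pi\|+\eta\delta$. For $k\ge N$ we get

$$\|\pi^k-\bar\pi\|\le2^{1-k}+2\eta\delta\le4\eta\delta.$$

In particular, $\|\pi-\rho^+\|\le8\eta\delta$.

Suppressing the state, the update $\rho^+=M_\rho(\hat G(\pi))$ satisfies the three-point identity

$$\eta\langle\hat G(\pi),\rho^+-q\rangle=\mathrm{KL}(q\|\rho)-\mathrm{KL}(q\|\rho^+)-\mathrm{KL}(\rho^+\|\rho).$$

Replacing $\hat G$ by $G$ changes the inner product by at most $2\delta$. Replacing $\rho^+$ by $\pi$ then changes it by at most $4\tau^2\cdot8\eta\delta=4\delta$. This proves (6). Only the product-of-simplices structure was used. ∎

### A.5 Proof of Lemma 5

Assumption 3 gives

$$(1-w)(g^{\pi,0}-g^{\hat\pi^*,0})+w(g^{\pi,1}-g^{\hat\pi^*,1})<\epsilon/4.$$

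If $w>0$, balance and (3) make the second difference at least $\epsilon/4$. Hence $w<1$ and the first difference is below $\epsilon/4$. The conclusion follows from (3) and balance. ∎

## Appendix B. Missing Lemmas and Proofs for Section 5

### B.1 Proof of Theorem 1

There are $O(mL)=O(L^3)$ states, and Lemmas 2 and 3 give the other stated properties. The call budget is at most $L-2$. By padding, assume that the actor queries $\pi_1,\dots,\pi_{L-2}$ and outputs $\pi_{L-1}$. Fix its random seed, and draw $h_2,\dots,h_L$ independently and uniformly from $\mathcal H$.

Define a truncated critic $\mathcal O_t$. It computes $y_2,\dots,y_{t+1}$ by (4), sets all later penalties to zero, and answers as in Lemma 2. Its answers depend on the instance only through $h_1,\dots,h_{t+1}$. By Lemma 3(1), it agrees with the true critic at every policy satisfying

$$|\langle h_j,x_j\rangle_m|\le1/4\qquad\text{for all }j>t.\tag{10}$$

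Consider the simulated run in which $\mathcal O_t$ answers call $t$. In this run, $\pi_t$ is a function of $h_1,\dots,h_t$, so it is independent of $h_j$ for $j>t$. Bessel's inequality gives

$$\sum_{p\in\mathcal H}\langle p,x_j\rangle_m^2\le\langle x_j,x_j\rangle_m\le1.$$

At most $16$ patterns therefore have absolute correlation above $1/4$ with $x_j$. There are fewer than $L^2/2$ pairs $t<j$. With probability at least $1-8L^2/(m-1)\ge7/8$, every $\pi_t$ satisfies (10).

On this event, induction on $t$ shows that the real and simulated runs coincide. The output has $\langle h_L,x_L\rangle_m\le1/4$, so $\Gamma(\pi_{L-1})>5\epsilon$ by Lemma 3(2). Averaging over the seed, some fixed $h$ satisfies

$$\Pr[\Gamma(\pi_{L-1})>5\epsilon]\ge7/8.$$

Since $\Gamma\ge0$, this also gives $\mathbb E\Gamma(\pi_{L-1})>4\epsilon$.

By Lemma 3(4) and $b_1\le\alpha_1$, every $\epsilon$-solution has $\Gamma\le5\epsilon/2$. Likewise, every $\epsilon$-solution in expectation has $\mathbb E\Gamma\le5\epsilon/2$. Both claims follow. ∎

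**Gradient information.** The inequality in the proof of Lemma 3(1) is strict. Under (10), the two critics therefore agree on a neighborhood of the query. The same proof covers critics that also return derivatives or subdifferentials of $g^{\pi,i}$ on $\Pi$.

**Two constraints with slackness.** Suppose $\epsilon+\zeta\le10^{-7}R$, and build the instances with $\epsilon+\zeta$ in place of $\epsilon$. Use the zero objective, and constrain $c_0$ and $c_1$ by $\alpha_0+\zeta$ and $\alpha_1+\zeta$. Then $\pi^h$ is optimal with slack $\zeta$. It remains the minimizer of $F$, so all three assumptions hold. Every $\epsilon$-solution has $\Gamma\le2(\epsilon+\zeta)$, and the argument above gives $\Omega(R/(\epsilon+\zeta))$ calls.

### B.2 Proof of Theorem 2

**Part (a).** By Lemma 1, the map $\pi\mapsto Q_w^\pi$ satisfies the hypotheses of Lemma 4. We first show that each $(\pi_t,w_t)$ is balanced. This is immediate when Step 2 selects an endpoint.

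Otherwise, let $\bar\pi[w]$ be the exact fixed point for weight $w$. By (9) and Lemma 1,

$$\|\bar\pi[w]-\bar\pi[w']\|\le\tfrac12\|\bar\pi[w]-\bar\pi[w']\|+4\eta\tau|w-w'|.$$

Thus $\|\bar\pi[w]-\bar\pi[w']\|\le|w-w'|/\tau$, and $w\mapsto g^{\bar\pi[w],1}$ is $1$-Lipschitz. Also $|g^{\pi[w],1}-g^{\bar\pi[w],1}|\le4\eta\tau\delta\le\delta$. The true constraint values of the final two bisection policies differ by at most $3\delta$. Hence

$$\beta-4\delta\le g^{\pi_t,1}\le\beta+\delta,$$

which proves balance.

Sum (6) over $t$ with $q=\hat\pi^*(\cdot|s)$, and average over $s\sim d$:

$$\frac1T\sum_t\langle Q_{w_t}^{\pi_t},\pi_t-\hat\pi^*\rangle_d\le\frac{\log n}{\eta T}+6\delta\le\frac\epsilon{8C}.\tag{11}$$

By Lemma 5, some round has $w_t<1$ and $g^{\pi_t,0}<g^*+\epsilon/4$. The returned policy has objective at most $g^*+\epsilon/4+2\delta$, and balance makes it $\epsilon$-feasible. Each round takes $O(\log(1/\delta))$ implicit steps of $N+1$ calls each.

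**Part (b).** Fix a level $\ell\in[0,1]$. Define the vector $f^\pi$ by $f_0^\pi=g^{\pi,0}-\ell$ and $f_i^\pi=g^{\pi,i}-b_i$ for $i\ge1$. Work on the product $\Pi\times\Delta(\{0,\dots,I\})$. At $(\pi,w)$, let $G$ equal $\sum_iw_iQ^{\pi,i}$ on the policy factors and $-f^\pi$ on the last factor. By Lemma 1, this map is bounded by $2\tau$ and has Lipschitz constant at most $3\tau^2+2\tau\le4\tau^2$.

Take $T$ successive implicit steps from the uniform point, obtaining $(\pi_t,w_t)$. On the policy factors, (6) gives (11), now with $Q_w^\pi=\sum_iw_iQ^{\pi,i}$. On the last factor it gives, for every $i$,

$$\frac1T\sum_tf_i^{\pi_t}\le\frac1T\sum_t\langle w_t,f^{\pi_t}\rangle+\frac\epsilon8.$$

Assumption 3 and (11) bound the average on the right by $\max_if_i^{\hat\pi^*}+\epsilon/8$. If $\ell\ge g^*$, then (3) implies

$$\max_i\frac1T\sum_tf_i^{\pi_t}\le\epsilon/2.$$

Accept $\ell$ if the critic's estimate of this maximum is at most $\epsilon/2+\delta$. Every $\ell\ge g^*$ is accepted. Bisect $[0,1]$, keeping an accepted upper endpoint, until the interval has length at most $\epsilon/4$. The lower endpoint never exceeds $g^*$, so we obtain an accepted level $\ell\le g^*+\epsilon/4$.

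Return a uniformly random iterate $\pi$ of that run. It has $\mathbb Ef_i^\pi\le\epsilon/2+2\delta$ for all $i$, so it is an $\epsilon$-solution in expectation. There are $O(\log(2/\epsilon))$ runs of $T(N+1)$ calls each. ∎

### B.3 Proof of Theorem 3

Suppose $\mathcal P$ resets at rate $\kappa$, and put $\gamma=1-\kappa$. We use the standard reduction to discounting; for contamination, compare Wang and Zou (2022). For a cost $c$ with values in $[0,1]$, define

$$(\mathbf T^\pi v)(s)=\sum_a\pi(a|s)\Big[c(s,a)+\gamma\max_{p\in\tilde{\mathcal P}_s^a}pv\Big],\qquad\mathbf Tv=\min_\pi\mathbf T^\pi v.$$

These are monotone $\gamma$-contractions. Let $v^\pi$ and $v^*$ be their fixed points, and let $q^\pi(s,a)$ be the bracket evaluated at $v^\pi$. Substitution into (1) and uniqueness give

$$g^\pi=\kappa\max_{p\in\mathcal N}pv^\pi,\qquad Q^\pi=q^\pi-v^\pi(s_0).\tag{12}$$

The next lemma is the usual bound for approximate policy iteration (Bertsekas and Tsitsiklis, 1996).

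**Lemma 6.** *After $\lceil\kappa^{-1}\log(1/\delta)\rceil$ greedy updates with $\delta$-accurate action values, the policy satisfies $v^\pi\le v^*+3\delta/\kappa^2$. The same holds when each state's actions are restricted to a nonempty subset.*

*Proof.* A greedy update $\pi'$ satisfies $\mathbf T^{\pi'}v^\pi\le\mathbf Tv^\pi+2\delta\le v^\pi+2\delta$. Iterating gives $v^{\pi'}\le v^\pi+2\delta/\kappa$. Applying $\mathbf T^{\pi'}$ once more gives $v^{\pi'}\le\mathbf Tv^\pi+2\delta/\kappa$. Hence

$$\|v^{\pi'}-v^*\|_\infty\le\gamma\|v^\pi-v^*\|_\infty+2\delta/\kappa.$$

The initial error is at most $1/\kappa$, and the claim follows. ∎

**Part (a).** Here $\kappa=R$ and $\tilde{\mathcal P}_s^a=\{P^\circ_{s,a}\}$, so $q^\pi$ is linear in the cost. By (12), $Q_w^\pi$ is, up to a constant, the discounted action value for the cost $(1-w)c_0+wc_1$. Use a subscript $w$ for this cost.

Run Steps 2 and 3 of Algorithm 1 once, now computing each $\pi[w]$ by Lemma 6. If Step 2 selects an endpoint, we have a balanced pair $(\pi,w)$ with $v_w^\pi\le v_w^*+3\delta/R^2$.

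Otherwise, put $w=w_+$. Changing the weight by at most $\delta$ changes every discounted value by at most $\delta/R$. Both $\pi[w_-]$ and $\pi[w_+]$ therefore satisfy

$$\mathbf T_w^\pi v_w^*\le v_w^\pi\le v_w^*+5\delta/R^2.$$

The left side is affine in $\pi$. Every policy on the segment between these two thus has $\mathbf T_w^\pi v_w^*\le v_w^*+5\delta/R^2$, and hence $v_w^\pi\le v_w^*+5\delta/R^3$.

By (12), $\|Q^{\pi,1}\|_{\rm sp}\le1/R$. So (2) shows that $g^{\pi,1}$ is $(1/R)$-Lipschitz in the segment parameter. Bisect this parameter to width $R\delta$, keeping the estimated constraint values on opposite sides of $\beta$. Either final endpoint $\pi$ has $|g^{\pi,1}-\beta|\le2\delta$, so $(\pi,w)$ is balanced.

In both cases, $q_w^\pi(s,a)\ge v_w^*(s)$ for all $(s,a)$. Therefore

$$\langle Q_w^\pi,\pi-\hat\pi^*\rangle_d\le\|v_w^\pi-v_w^*\|_\infty\le5\delta/R^3<\epsilon/(4C),$$

and Lemma 5 applies. We used $O(\log(1/\delta))$ runs of Lemma 6 and $O(\log(1/\delta))$ further calls.

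**Part (b).** First, $\pi^*$ is greedy for $Q^{\pi^*,0}$. Otherwise, move it slightly toward a greedy policy. The objective strictly decreases by (2), because stationary distributions have full support. The policy stays feasible by slackness and Lemma 1, contradicting optimality. Thus $v^{\pi^*}=v^*$ for the cost $c_0$.

Apply Lemma 6 to $c_0$ and evaluate the resulting policy. Up to an additive constant, the reported array $\hat Q$ is within $\delta'=4\delta/\kappa^2$ of $Q^{\pi^*,0}$. At each state, keep the actions within $2\delta'$ of the minimum of $\hat Q$.

All actions used by $\pi^*$ are kept. Every kept action is within $4\delta'$ of the minimum of $Q^{\pi^*,0}$ at its state. By (2), every policy using only kept actions has objective at most $g^*+4\delta'\le g^*+\epsilon$.

Now apply Lemma 6 to $c_1$ over the kept actions. Since $\pi^*$ is among the permitted policies, the result $\pi$ has $v^\pi\le v^{\pi^*}+\delta'$ for this cost. By (12),

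$$g^{\pi,1}\le g^{\pi^*,1}+\delta'\le b_1-\zeta+\delta'\le b_1.$$

The two runs use $O(\kappa^{-1}\log(1/\delta))$ calls. ∎
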